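\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}

\renewcommand{\d}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\L}{\mathbb L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inpro}[2]{\left\langle#1,#2\right\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title{Shape and Periodicity in the Drift of a Discretely Observed Diffusion: Efficient Estimation Beyond the Nyquist Frequency}
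\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar diffusion is driven by a signal of unknown shape and unknown periodicity $T$, and is observed only at the times $0,1,\ldots,n$. For a signal in white noise or in an Ornstein--Uhlenbeck process, frequencies that differ by an integer cannot be told apart. We show that, in a standard class of smooth elliptic diffusions, these linear models are the only ones with such a limit. In all others the law of the sample determines the signal, however small $T$ is. This is proved for all irrational $T$, and for all $T$ if the drift is bounded. In the latter case a single transition kernel determines the entire signal between two observation times. For parametric shapes we prove Local Asymptotic Normality with invertible Fisher Information and the local scales $n^{-1/2}$ and $n^{-3/2}$ of continuous observation. The maximum likelihood estimator over any compact range of periodicities is efficient.
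\end{abstract}

{\small\textbf{Keywords:} aliasing, low-frequency observation, local asymptotic normality, periodic diffusion}

\section{Introduction}

This article deals with the scalar diffusion
\begin{equation}\label{sde}
 d\xi_t=[S(t)+b(\xi_t)]dt+\sigma(\xi_t)dW_t,\quad t\ge0,
\end{equation}
in which $W$ is a Brownian motion, $b$ and $\sigma$ are known, and $S=S_\theta(\cdot/T)$ is a signal with unknown shape $\theta$ and unknown periodicity $T$. Much is known when the whole path on $[0,n]$ is available. In white noise ($b\equiv0$, $\sigma\equiv1$), the periodicity can be estimated efficiently at rate $n^{-3/2}$, both for known shape (Ibragimov and Khasminskii, \cite{IK}) and for unknown shape (Golubev, \cite{Gol}; see also \cite{Cas}, \cite{Ser}). For ergodic diffusions, H\"opfner and Kutoyants treated $\theta$ and $T$ separately (\cite{HK1}, \cite{HK3}, \cite{HK4}), and Holbach proved Local Asymptotic Normality (LAN) for the pair (\cite{Hol1}, \cite{Hol2}). In this setting $b$ plays a minor role, since $\int b(\xi_t)dt$ can be subtracted from the data.

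We suppose instead that only $\xi_0,\xi_1,\ldots,\xi_n$ are recorded. In white noise this leads to aliasing: the frequency $1/T$ is identified only modulo $1$ and up to sign. The usual remedies are to assume that it lies below the Nyquist frequency $1/2$, or to sample at irregular times (\cite{SS}, \cite{HRR}). We show that neither is needed once the diffusion is nonlinear. Unless $\sigma$ is constant and $b$ is affine, equidistant observations identify the signal among all smooth periodic functions. For parametric shapes, $\theta$ and $T$ can then be estimated efficiently at the same rates as from the continuous record. If $b$ is unbounded we have to exclude the countably many rational values of $T$. If $b$ is bounded there is no exception. For instance, the full shape of the signal is then determined by one observation per period, always taken at the same phase.

\section{Precise Assumptions and Results}

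We take the sampling step as the unit of time. Any other fixed step is reduced to this one by a linear time change, after which $T$ stands for the ratio of periodicity and step. Signals are always $C^\infty$-functions, and the starting point $\xi_0$ is deterministic. The following hypotheses are in force throughout.
\begin{itemize}
 \item[(H1)] $b,\sigma\in C^\infty(\R)$, all their derivatives of order at least one are bounded, and so is $b\sigma'$.
 \item[(H2)] $0<\inf\sigma\le\sup\sigma<\infty$.
\end{itemize}
The condition on $b\sigma'$ is automatic if $b$ is bounded or $\sigma$ is constant. We call the diffusion \emph{linear} if $\sigma$ is constant and $b$ is affine. Our nonlinearity condition reads:
\begin{itemize}
 \item[(N)] The diffusion is not linear. Moreover, $T$ is irrational or $b$ is bounded.
\end{itemize}
For $s\in C^\infty([0,1])$, let $p_s(x,\cdot)$ be the density of $\xi_1$ given $\xi_0=x$ when the signal equals $s$ on $[0,1]$. By \eqref{bridge} below, $p_s$ is positive and continuous.

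\begin{thm}[Aliasing]\label{alias}
Let $S$ be a non-constant signal with minimal period $T$.

a) If the diffusion is linear, then for every $j\in\N$ there is a signal with minimal period $(j+1/T)^{-1}$ under which $(\xi_k)_{k\in\N}$ has the same law as under $S$.

b) If (N) holds, then $S$ is the only periodic signal under which $(\xi_k)_{k\in\N}$ has this law.
\end{thm}

If $T$ is rational, the sample involves only finitely many transition kernels. Part b) then rests on the following result, in which periodicity plays no role.

\begin{thm}[One transition determines the signal]\label{one}
Let $b$ be bounded and let the diffusion not be linear. If $s,D\in C^\infty([0,1])$ satisfy
\[
 \text{(i)}\quad p_{s+D}\equiv p_s\qquad\text{or}\qquad\text{(ii)}\quad \d_rp_{s+rD}\big|_{r=0}\equiv0,
\]
then $D\equiv0$.
\end{thm}

We turn to estimation. Let $\Theta\subset\R^d$ be open, put $S_{(\theta,T)}=S_\theta(\cdot/T)$, and fix the true parameter $(\theta,T)\in\Theta\times(0,\infty)$. We write $\P$ for the corresponding law and $(P_{s,t})$ for the transition operators. Consider the following conditions.
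\begin{itemize}
 \item[(S1)] The map $(\theta',t)\mapsto S_{\theta'}(t)$ belongs to $C^\infty(\Theta\times\R)$ and is $1$-periodic in $t$.
 \item[(S2)] $S_\theta$ is not constant, and $\d_{\theta_1}S_\theta,\ldots,\d_{\theta_d}S_\theta$ are linearly independent.
 \item[(S3)] $\Xi\subset\Theta\times(0,\infty)$ is a compact neighbourhood of $(\theta,T)$, and no other point of $\Xi$ yields the function $S_{(\theta,T)}$.
 \item[(H3)] Under $\P$, the chain $(\xi_{kT})_{k\in\N_0}$ is positive Harris recurrent, with invariant law $\mu$.
\end{itemize}
Hypothesis (H3) is the ergodicity assumption of \cite{HK3} and \cite{Hol1}. Condition (S3) asks only for identifiability in continuous time, and $\Xi$ may contain any number of aliases of $T$.

Let $\T=\R/\Z$. For a phase $\varphi\in\T$ put $\mu_\varphi=\mu P_{0,\varphi T}$, and write $p_{(\theta,\varphi,T)}$ for $p_s$ with $s(t)=S_\theta(\varphi+t/T)$. The transition from $\xi_k$ to $\xi_{k+1}$ thus has density $p_{(\theta,k/T,T)}$, and the log-likelihood ratio of the sample is
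\[
 \Lambda_n(\theta',T')=\sum_{k=0}^{n-1}\log\frac{p_{(\theta',k/T',T')}}{p_{(\theta,k/T,T)}}(\xi_k,\xi_{k+1}).
\]
Let $m_T$ be the uniform distribution on the closed subgroup of $\T$ generated by $1/T$. With $N_u=\diag(1,\ldots,1,u)\in\R^{(d+1)\times(d+1)}$, define
\[
 \dot\ell_\varphi=\begin{pmatrix}\nabla_\theta\\-T^{-2}\d_\varphi\end{pmatrix}\log p_{(\theta,\varphi,T)},\qquad
 I(\varphi,x)=\int\big(\dot\ell_\varphi\dot\ell_\varphi^\top p_{(\theta,\varphi,T)}\big)(x,y)\,dy,
\]
\[
 I=\iint I(\varphi,x)\,\mu_\varphi(dx)\,m_T(d\varphi),\qquad F=\int_0^1N_uIN_u\,du .
\]

\begin{thm}[Local asymptotic normality and efficiency]\label{LAN}
Assume (H3) and (S1), and set
\[
 \delta_n=\diag\big(n^{-1/2},\ldots,n^{-1/2},n^{-3/2}\big),\qquad
 \Delta_n=n^{-1/2}\sum_{k=0}^{n-1}N_{k/n}\,\dot\ell_{k/T}(\xi_k,\xi_{k+1}).
\]

a) $\Delta_n$ converges in law to $\cN(0,F)$, and for every bounded sequence $(h_n)\subset\R^{d+1}$
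\[
 \Lambda_n\big((\theta,T)+\delta_nh_n\big)=h_n^\top\Delta_n-\tfrac12h_n^\top Fh_n+o_\P(1).
\]

b) Under (N) and (S2), the matrix $F$ is invertible.

c) Under (N), (S2) and (S3), every measurable maximizer $(\hat\theta_n,\hat T_n)$ of $\Lambda_n$ over $\Xi$ satisfies
\[
 \delta_n^{-1}\big((\hat\theta_n,\hat T_n)-(\theta,T)\big)=F^{-1}\Delta_n+o_\P(1)\xrightarrow{\ \cL\ }\cN(0,F^{-1}).
\]
\end{thm}

\begin{remark}
By c), the maximum likelihood estimator is efficient in the sense of the Convolution Theorem and of the Local Asymptotic Minimax Theorem (\cite[Chapter 7]{Hoe}). Part a) also holds for linear diffusions. The substance of the theorem lies in b) and c), both of which can fail in the linear case, see Example \ref{ex1}.
\end{remark}

\textbf{Notational Convention:} The letter $K$ denotes finite constants which may change from line to line. By $C_b^\infty$ we mean bounded functions with bounded derivatives of all orders.

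\medskip
We will often pass to the Lamperti transform $Z=\Upsilon(\xi)$, where $\Upsilon(x)=\int_0^x1/\sigma$ is bi-Lipschitz. For a signal $s$ it solves
\[
 dZ_t=g_s(t,Z_t)dt+dW_t,\qquad g_s(t,z)=a(z)+s(t)c(z),
\]
with $a=(b/\sigma-\sigma'/2)\circ\Upsilon^{-1}$ and $c=(1/\sigma)\circ\Upsilon^{-1}$. By (H1) and (H2), $a'$ is bounded, $c\in C_b^\infty$ and $\inf c>0$. If $b$ is bounded, then also $a\in C_b^\infty$. Let $A$ and $C$ be primitives of $a$ and $c$, let $B$ be a standard Brownian bridge, and put $X_t=x+t(y-x)+B_t$. By the formulas of Girsanov and It\^o (as in \cite{DF}), the density of $Z_1$ given $Z_0=x$ is
\begin{equation}\label{bridge}
 \bar p_s(x,y)=(2\pi)^{-1/2}e^{-(y-x)^2/2+A(y)-A(x)}\,\E\big[e^{\Psi_s(X)}\big],
\end{equation}
where
\[
 \Psi_s(X)=s(1)C(X_1)-s(0)C(X_0)-\int_0^1\Big[s'(t)C(X_t)+\tfrac12\big(g_s^2+\d_zg_s\big)(t,X_t)\Big]dt .
\]
We have $\Psi_s(X)\le K(1+\norm B_\infty)$ locally uniformly in $(x,y)$. Hence $p_s(x,y)=\bar p_s(\Upsilon(x),\Upsilon(y))/\sigma(y)$ is positive. If $s$ depends smoothly on parameters, then $p_s(x,y)$ and its parameter derivatives are jointly continuous. The same applies to time intervals of any length.

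\medskip
The first two lemmas serve the case of irrational $T$. Given a signal $S$ on $\R$, let
\[
 G(t,x,y)=P_{t,t+1}\big(x,(y,\infty)\big),\qquad \Sigma=\sigma^2/2 .
\]
Subscripts of $G$ denote partial derivatives. By parabolic regularity $G$ is smooth. Adding Kolmogorov's backward equation and the integrated forward equation gives
\begin{equation}\label{kolm}
 \cL G:=G_t+\Sigma(x)G_{xx}+[b(x)+S(t)]G_x-\big(\Sigma(y)G_y\big)_y+[b(y)+S(t+1)]G_y=0 .
\end{equation}

\begin{lem}\label{tail}
For fixed $t$, the function $G(x,y)=G(t,x,y)$ has the following properties.
\begin{itemize}
 \item[(G1)] $G_y<0$ and $K^{-1}|G_y|\le G_x\le K|G_y|$.
 \item[(G2)] $G$ decays faster than any exponential as $y\to\infty$ with $x$ fixed, and as $x\to-\infty$ with $y$ fixed.
 \item[(G3)] $G(x_0,y_0)G(x_1,y_1)\ge G(x_0,y_1)G(x_1,y_0)$ whenever $x_0<x_1$ and $y_0<y_1$.
\end{itemize}
\end{lem}

\begin{proof}
The flow of $Z$ has derivative $\exp\int\d_zg_S\,dt$. So the flow $\Phi$ of $\xi$ over $[t,t+1]$ satisfies $K^{-1}\le\Phi'\le K$ with a deterministic $K$. Therefore
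\begin{equation}\label{shift}
 G(x,y-h/K)\le G(x+h,y)\le G(x,y-Kh),\quad h>0,
\end{equation}
which gives (G1). By Gronwall's lemma $\Phi(x)$ has sub-Gaussian tails, and with \eqref{shift} this gives (G2).

Property (G3) is due to Karlin and McGregor (\cite{KM}). Start two independent copies of $\xi$ at $x_0$ and $x_1$, and exchange them after their first meeting. For $P=P_{t,t+1}$, $J_0=(y_0,y_1]$ and $J_1=(y_1,\infty)$ this shows $P(x_0,J_0)P(x_1,J_1)\ge P(x_0,J_1)P(x_1,J_0)$. Now add $P(x_0,J_1)P(x_1,J_1)$ to both sides.
\end{proof}

\begin{lem}\label{rigid}
Each of the following conditions implies that the diffusion is linear.

a) $VG\equiv0$ for some $V=\eps\d_t+\alpha(t)\d_x+\beta(t)\d_y$, where $\eps\in\R$ and the smooth functions $\alpha,\beta$ do not both vanish identically.

b) $G_t\equiv0$ and $S$ is not constant.
\end{lem}

\begin{proof}
1.) Under b), differentiating \eqref{kolm} in $t$ gives $S'(t)G_x+S'(t+1)G_y=0$, which is a case of a). So assume a). Then $(V\cL-\cL V)G=0$, that is
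\begin{equation}\label{comm}
 \alpha\Sigma'(x)G_{xx}+\chi G_x-\beta\big(\Sigma'(y)G_y\big)_y+\psi G_y=0,
\end{equation}
with
\[
 \chi(t,x)=\alpha b'(x)+\eps S'(t)-\alpha',\qquad \psi(t,y)=\beta b'(y)+\eps S'(t+1)-\beta'.
\]
Fix $t$ with $(\alpha(t),\beta(t))\ne(0,0)$.

2.) We show that $\sigma$ is constant. Since $b'$ and $\Sigma''$ are bounded, \eqref{comm} and (G1) give
\begin{equation}\label{ineq}
 \big|\alpha\big(\Sigma'(x)G_x\big)_x-\beta\big(\Sigma'(y)G_y\big)_y\big|\le K|G_y| .
\end{equation}
Replacing $G(x,y)$ by $G(-y,-x)$ and $\Sigma$ by $\Sigma(-\,\cdot)$ preserves (G1) - (G3) and \eqref{shift}, and exchanges $\alpha$ and $\beta$ in \eqref{ineq}. We may therefore assume $\alpha(t)\ne0$.

Suppose that $\Sigma'$ has no zero on some interval $[x_0,x_1]$. For fixed $y$ put
\[
 w(x)=|\Sigma'(x)|\int_y^\infty G_x(x,y')\,dy',\qquad R(y)=\log\frac{G(x_1,y)}{G(x_0,y)}\ge0 .
\]
By (G1) we have $K^{-1}G(x,y)\le w(x)\le KG(x,y)$ on $[x_0,x_1]$. Here and in the rest of this step, $K$ does not depend on $y$. Integrate \eqref{ineq} over $[x',x'']\times[y,Y]$, where $[x',x'']\subset[x_0,x_1]$, and let $Y\to\infty$. The boundary term at $Y$ is at most $KG(x'',Y)$ by (G1), so it tends to $0$. We obtain
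\[
 |w(x'')-w(x')|\le K\int_{x'}^{x''}\big(|\Sigma'(y)|\,G_x(x,y)+G(x,y)\big)dx .
\]
Thus $w$ is Lipschitz and $|(\log w)'|\le K(|\Sigma'(y)|\,\d_x\log G+1)$ almost everywhere. Integration over $[x_0,x_1]$ yields
\[
 R(y)\le K|\Sigma'(y)|R(y)+K .
\]
As $\Sigma$ is bounded, $\Sigma'(y_j)\to0$ along some sequence $y_j\to\infty$, and so $R(y_j)$ stays bounded. By (G3), $R$ is nondecreasing, hence bounded on $\R$. Now \eqref{shift} provides $\delta>0$ with
\[
 G(x_0,y-\delta)\le G(x_1,y)\le KG(x_0,y)\quad\text{for all }y.
\]
This contradicts (G2). Hence $\Sigma'\equiv0$.

3.) Now \eqref{comm} reads $\chi G_x+\psi G_y=0$ on $\R^3$. Since $V$ commutes with $\d_x$ and $\d_y$, we also get $(V\chi)G_x+(V\psi)G_y=0$. Return to the fixed $t$ and assume $\alpha(t)\neq0$. If instead $\beta(t)\ne0$, exchange the roles of $x$ and $y$ below.

The derivatives $G_x$ and $G_y$ have no zeros. So if $\chi_0(x)G_x+\psi_0(y)G_y\equiv0$ and $\chi_0$ vanishes at one point, then $\psi_0\equiv0$, and then $\chi_0\equiv0$. It follows that $\chi(t,\cdot)$ and $V\chi(t,\cdot)$ are linearly dependent. If $\chi(t,\cdot)\equiv0$, then $b'$ is constant. Otherwise
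\[
 V\chi(t,\cdot)=\alpha^2b''+\eps\alpha'b'+\text{const}
\]
is a multiple of $\chi(t,\cdot)$, so that $b''=k_1b'+k_2$ with constants $k_1,k_2$. As $b'$ is bounded on $\R$, it is constant in this case too.
\end{proof}

The next two lemmas prepare the proof of Theorem \ref{one}. Evolution equations are understood in the mild sense. For $Q\equiv0$, the first lemma is a form of Heinz's inequality (\cite{Hei}).

\begin{lem}\label{heinz}
Let $\cA\ge0$ be self-adjoint on a complex Hilbert space $\cH$. Let $Q(t)$, $t\in[0,1]$, be strongly continuous with $\norm{Q(t)}\le M$, and let $U(t,t')$ be the evolution operators of $z'=-\cA z+Q(t)z$. Let $R\ge0$ be bounded and self-adjoint on a Hilbert space $\cH_0$, and let $\iota\colon\cH_0\to\cH$ be linear with
\[
 \norm{\iota f}\le M\norm f,\qquad\norm{U(1,0)\iota f}\le M\norm{Rf}\quad\text{for all }f\in\cH_0 .
\]
Then $\norm{U(t,0)\iota f}\le K\norm{R^tf}$ for $0<t<1$, where $K$ depends only on $M$.
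\end{lem}

\begin{proof}
We may assume that $R$ is invertible: otherwise use $R+\delta$ and let $\delta\downarrow0$. Fix $f$ with $\norm f\le1$. For $\zeta=t+i\tau$ in the strip $0\le t\le1$ put
\[
 Y_0(\zeta)=e^{-i\tau\cA}U(t,0)\iota R^{-\zeta}f .
\]
This function is continuous and bounded, and $\norm{Y_0}\le M$ on the boundary of the strip. Let $\bar\d=\frac12(\d_t+i\d_\tau)$ and $\d=\frac12(\d_t-i\d_\tau)$. Pairing $Y_0$ with vectors from the domain of $\cA$, we find that the two terms containing $\cA$ cancel, and
\[
 \bar\d Y_0=\tfrac12e^{-i\tau\cA}Q(t)e^{i\tau\cA}Y_0
\]
in the sense of distributions. Hence $Y=(1,Y_0)\in\mathbb C\oplus\cH$ satisfies $\norm Y\ge1$, and $\bar\d Y$ is continuous with $\norm{\bar\d Y}\le M\norm Y$.

Put $\varrho=\log\norm Y^2$ and $\alpha=\inpro{\bar\d Y}{Y}/\norm Y^2$, the inner product being linear in its first argument. Suppose for a moment that $Y$ is smooth, and put $\beta=\inpro{\d Y}{Y}/\norm Y^2$. Then $\d\varrho=\beta+\bar\alpha$, and therefore
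\[
 \d\bar\d\varrho-2\re\d\alpha=\bar\d\beta-\d\alpha
 =\Big(\frac{\norm{\d Y}^2}{\norm Y^2}-|\beta|^2\Big)-\Big(\frac{\norm{\bar\d Y}^2}{\norm Y^2}-|\alpha|^2\Big)
 \ge-\frac{\norm{\bar\d Y}^2}{\norm Y^2}.
\]
Under mollification, $Y$ and $\bar\d Y$ converge locally uniformly. So in general $\d\bar\d\varrho\ge2\re\d\alpha-M^2$ holds in the sense of distributions.

Extend $\alpha$ by zero outside the strip, and let $\psi$ be its convolution with $e^{\zeta^2}/(\pi\zeta)$. This kernel is a fundamental solution of $\bar\d$ and is integrable on $\{|\re\zeta|\le1\}$. On the strip, $\psi$ is thus continuous with $|\psi|\le K$ and $\bar\d\psi=\alpha$. Consequently $\varrho-2\re\psi+2M^2t^2$ is bounded, continuous and subharmonic. By the Phragm\'en--Lindel\"of principle it does not exceed its supremum over the boundary. Hence $\varrho\le K$, and $\tau=0$ gives $\norm{U(t,0)\iota R^{-t}f}\le K$.
\end{proof}

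\begin{lem}\label{local}
Let $q,q_*,q_\sharp\in C_b^\infty([0,1]\times\R)$ be real, and let $E_0,E_1$ be bounded functions on $\R$. For $f\in C_c^\infty(\R)$ let $(u,w)$ solve
\[
 \d_tu=\tfrac12u''-qu,\qquad\d_tw=\tfrac12w''-q_*w-q_\sharp u,\qquad u(0)=f,\quad w(0)=E_0f .
\]
Suppose that $w(1)=E_1u(1)$ for all $f$, and let $0<t<1$. Then the functions $u(t)$ are dense in $\L^2(\R)$, and $w(t)=E_tu(t)$ with a bounded function $E_t$ that does not depend on $f$.
\end{lem}

\begin{proof}
1.) For $\kappa\in\R$ put $u^\kappa(t,z)=e^{\kappa z+\kappa^2t/2}u(t,z+\kappa t)$, and define $w^\kappa$ likewise. This pair solves the same system with coefficients evaluated at $(t,z+\kappa t)$. The bounds on the coefficients are unchanged, so the constants in this step do not depend on $\kappa$.

Let $U$ be the evolution of the equation for $u^\kappa$ on $\L^2(\R)$, with polar decomposition $U(1,0)=VR$. The initial values $f^\kappa=u^\kappa(0)$ run through $C_c^\infty$, and $\norm{w^\kappa(1)}\le K\norm{u^\kappa(1)}=K\norm{Rf^\kappa}$. By density, Lemma \ref{heinz} applies to the system on $\L^2\oplus\L^2$ with $\iota f=(f,E_0f)$. It gives
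\[
 \norm{w^\kappa(t)}\le K\norm{R^tf^\kappa}.
\]
Next, $r\mapsto U(1,1-r)^*$ is the evolution for the time-reversed potential, and $U(1,0)^*V=R$. Lemma \ref{heinz} with $\iota=V$ gives $\norm{U(1,t)^*Vh}\le K\norm{R^{1-t}h}$ for all $h$. Therefore
\[
 \big|\inpro{R^tf^\kappa}{R^{1-t}h}\big|=\big|\inpro{U(t,0)f^\kappa}{U(1,t)^*Vh}\big|\le K\norm{u^\kappa(t)}\norm{R^{1-t}h}.
\]
Since $R^tf^\kappa$ lies in the closure of the range of $R^{1-t}$, we get $\norm{R^tf^\kappa}\le K\norm{u^\kappa(t)}$. Together,
\begin{equation}\label{weights}
 \norm{e^{\kappa z}w(t)}\le K\norm{e^{\kappa z}u(t)}\quad\text{for all }\kappa\in\R\text{ and all }f .
\end{equation}

2.) We use the backward uniqueness theorem of Lions and Malgrange (\cite{LM}): an $\L^2$-solution of $\d_th=\frac12h''+k_1h'+k_0h$ with $k_0,k_1\in C_b^\infty$ that vanishes at its final time vanishes identically. The function $\cosh(\kappa z)u$ solves an equation of this type, and the adjoint equation is again of this type. So the adjoint evolution is injective, and the functions $u(t)$ are dense in $\L^2(\cosh^2(\kappa z)dz)$ for every $\kappa$.

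By \eqref{weights} with $\kappa=0$, the map $u(t)\mapsto w(t)$ extends to a bounded operator $\mathcal G$ on $\L^2(\R)$. By the weighted density and Fatou's lemma, $\norm{e^{\kappa z}\mathcal Gh}\le K\norm{e^{\kappa z}h}$ for all $\kappa$ and all compactly supported $h\in\L^2$. Letting $\kappa\to\pm\infty$, we see that $\mathcal Gh$ is supported in every closed interval that supports $h$. Hence $\mathcal G$ commutes with multiplication by indicators of half-lines, and so it is multiplication by a bounded function.
\end{proof}

\begin{proof}[Proof of Theorem \ref{one}]
Assume $D\not\equiv0$. We work with $Z$ and show that $a$ and $c$ are constant, which means that the diffusion is linear. Put $s_r=s+rD$ and abbreviate the index $s_r$ by $r$. Let $\pi$ be Lebesgue measure on $[0,1]$ in case (i), and the point mass at $0$ in case (ii). In both cases
\begin{equation}\label{hyp}
 \int\d_r\log\bar p_r(x,y)\,\pi(dr)=0\quad\text{for all }x,y .
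\end{equation}
The potential in \eqref{bridge} contains the unbounded term $s'(t)C(z)$, so Lemma \ref{local} does not apply directly. In steps 1.) - 3.) we deduce from \eqref{hyp} that $C$ is linear up to a bounded function.

1.) Let $v=y-x$, $l_t=x+vt$ and $\Omega_r=\Psi_r(X)-\Psi_r(l)$. The integrands in $\Psi_r$ and $\d_r\Psi_r$ are Lipschitz in the space variable. Thus $|\Omega_r|+|\d_r\Omega_r|\le K\norm B_\infty$, uniformly in $x$, $v$ and $r\in[0,1]$. By \eqref{bridge} and \eqref{hyp},
\begin{equation}\label{J}
 J(x,v):=\int\d_r\Psi_r(l)\,\pi(dr)=-\int\frac{\E[e^{\Omega_r}\d_r\Omega_r]}{\E[e^{\Omega_r}]}\,\pi(dr),
\end{equation}
and so $J$ is bounded. On the other hand,
\[
 J(x,v)=\int_{[0,1]}C(x+vt)\,\varrho(dt)-\int_0^1m(t,x+vt)\,dt .
\]
Here $m=D\int(g_rc+c'/2)\,\pi(dr)$ is bounded, and the signed measure $\varrho\neq0$ is minus the distributional derivative of $D1_{[0,1]}$.

The Stieltjes transform $\int\varrho(dt)/(t+\tau)$ cannot vanish for all $\tau>0$. So there are $0<\tau_1<\tau_2$ with $k_0:=\int\log\frac{t+\tau_2}{t+\tau_1}\,\varrho(dt)\ne0$. The function $k(u)=\varrho([u-\tau_2,u-\tau_1])/(k_0u)$ has compact support in $(0,\infty)$, bounded variation and integral $1$. Put
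\[
 C^R(z)=\int k(u)C(z+Ru)\,du,\quad R\ge1 .
\]
Then $|C-C^1|\le K$, and $(C^R)'$ is Lipschitz with constant $K/R$. For continuous $f$ we have Frullani's identity
\[
 \int_{R_0}^R\big[f(v(t+\tau_1))-f(v(t+\tau_2))\big]\frac{dv}v=\int_{t+\tau_1}^{t+\tau_2}\big[f(R_0u)-f(Ru)\big]\frac{du}u .
\]
We apply it to $C(z+\cdot)$ and to $m(t,z+\cdot)$, and integrate over $t$. For $1\le R_0\le R$ this gives
\begin{equation}\label{frul}
 |C^{R_0}(z)-C^R(z)|\le K+K\int_{R_0}^R\big|J(z+v\tau_1,v)-J(z+v\tau_2,v)\big|\frac{dv}v .
\end{equation}

2.) Since $J$ is bounded, $|C^R-C^{2R}|\le K$ and $|C-C^R|\le K\log(2R)$. Landau's inequality $\norm{f'}_\infty^2\le4\norm f_\infty\norm{f''}_\infty$ gives $|(C^R-C^{2R})'|\le KR^{-1/2}$. Along $R=2^j$ the functions $(C^R)'$ therefore converge uniformly, with error at most $KR^{-1/2}$. Their Lipschitz constants tend to $0$, so the limit is a constant $\bar c$. Put $C_0(z)=C(z)-\bar cz$. Choosing $R=2^j$ comparable to $(2+|z-z'|)^2$, we obtain
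\begin{equation}\label{log}
 |C_0(z)-C_0(z')|\le K\log(2+|z-z'|).
\end{equation}
In particular $\bar c\ge\inf c>0$.

3.) We now remove the logarithm. Write
\[
 \Omega_r=-\bar c\int_0^1s_r'(t)B_t\,dt-\int_0^1\big[f_r(t,X_t)-f_r(t,l_t)\big]dt,
\]
where $f_r(t,z)=s_r'(t)(C_0(z)-C_0(x))+\frac12(g_r^2+\d_zg_r)(t,z)$. Let $f$ stand for $f_r$ or $\d_rf_r$. Then $|\d_zf|\le K$, and $|f|+|\d_tf|\le K\log(2+|z-x|)$ by \eqref{log}. Put $M(t,z)=\int_x^zf(t,z')dz'$. Since $X$ and $l$ have the same endpoints, It\^o's formula for $M(t,X_t)-M(t,l_t)$ yields
\begin{align*}
 -v\int_0^1\big[f(t,X_t)-f(t,l_t)\big]dt
 &=\int_0^1\Big[\d_tM(t,X_t)-\d_tM(t,l_t)+\tfrac12\d_zf(t,X_t)\Big]dt\\
 &\quad+\int_0^1f(t,X_t)\,dB_t .
\end{align*}
Recall that $dB_t=d\tilde W_t-B_t(1-t)^{-1}dt$ with a Brownian motion $\tilde W$, and that $\E B_t^2\le1-t$. For $v\ge1$, the right-hand side thus has $\L^1$-norm at most $K\log(2+v)$.

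So $\Omega_r$ and $\d_r\Omega_r$ differ from $-\bar c\int s_r'B\,dt$ and $-\bar c\int D'B\,dt$ by errors of $\L^1$-norm at most $K\log(2+v)/v$. These errors are also bounded by $K\norm B_\infty$. Inserting this into \eqref{J} and using the Cauchy--Schwarz inequality, we find a constant $J_\infty$ with
\[
 |J(x,v)-J_\infty|\le Kv^{-1/3}\quad\text{for all }x\in\R,\ v\ge1 .
\]
Now \eqref{frul} gives $|C-C^R|\le K$ for all $R$. As $C^R(z)-C^R(0)\to\bar cz$ along $R=2^j$, the function $C_0$ is bounded. It follows that $J(x,v)-\bar cv\int_0^1D$ is bounded, and hence $\int_0^1D=0$.

4.) We pass to a moving frame. Put
\[
 h_r(t)=\bar c\int_0^ts_r,\qquad h(t)=\d_rh_r(t)=\bar c\int_0^tD,\qquad c_0=C_0' .
\]
Under the signal $s_r$, the process $Y=Z-h_r$ has drift $\gamma_r=\d_z\Gamma_r$, where
\[
 \Gamma_r(t,z)=A(z+h_r(t))+s_r(t)C_0(z+h_r(t)).
\]
By step 3.), the functions $\d_r\Gamma_r$ and $q_r=\d_t\Gamma_r+\frac12(\gamma_r^2+\d_z\gamma_r)$ belong to $C_b^\infty$ as functions of $(r,t,z)$.

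For $f\in C_c^\infty$ let $u_r(t,z)$ be the expectation of $f(Y_1)$ given $Y_t=z$, and put $w=\int\d_ru_r\,\pi(dr)$. Clearly $w(1)=0$. Since $h_r(0)$ and $h_r(1)$ do not depend on $r$, hypothesis (i) or (ii) gives $w(0)=0$ as well. The functions $\hat u_r=e^{\Gamma_r}u_r$ are the Feynman--Kac solutions of $\d_t\hat u_r+\frac12\hat u_r''=q_r\hat u_r$. Therefore $\hat w=\int\d_r\hat u_r\,\pi(dr)$ satisfies
\[
 \d_t\hat w+\tfrac12\hat w''=q_*\hat w+q_\sharp\hat u_0,\qquad\hat w=E\hat u_0+e^{\Gamma_*}w,
\]
where
\[
 (q_*,\,q_\sharp,\,E,\,\Gamma_*)=\begin{cases}(q_1,\ q_1-q_0,\ e^{\Gamma_1-\Gamma_0}-1,\ \Gamma_1)&\text{in case (i),}\\
 (q_0,\ \d_rq_r|_{r=0},\ \d_r\Gamma_r|_{r=0},\ \Gamma_0)&\text{in case (ii).}\end{cases}
\]
The function $E$ is bounded, and $\hat w=E\hat u_0$ at $t=0$ and $t=1$. After reversing time, Lemma \ref{local} applies. For $0<t<1$ it gives $w(t)=\omega_tu_0(t)$ almost everywhere, with a function $\omega_t$ that does not depend on $f$.

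Let $f\uparrow1$ along a sequence. Then $u_0\to1$. By Girsanov's formula, $\d_ru_r(t,z)$ is the expectation of $f(Y_1)\int_t^1\d_r\gamma_r(t',Y_{t'})\,dW_{t'}$ given $Y_t=z$, and so $w\to0$. Hence $\omega_t=0$, and $w\equiv0$ for every $f$.

5.) The backward equations $\d_tu_r+\frac12u_r''+\gamma_ru_r'=0$ now give $u_0'\int\d_r\gamma_r\,\pi(dr)=0$ for every $f$. By the density statement of Lemma \ref{local}, the functions $u_0(t)$ cannot all be constant on the same interval. Thus, for all $t$ and $z$,
\[
 0=\int\d_r\gamma_r\,\pi(dr)=\int\big[D(t)c_0(z+h_r(t))+h(t)\d_z\gamma_r(t,z)\big]\pi(dr).
\]
Since $h_r=h_0+rh$ and $c_0$ is Lipschitz, this implies $|D(t)|\norm{c_0}_\infty\le K|h(t)|$. If $c_0\not\equiv0$, then $|h'|\le K|h|$ and $h(0)=0$, which forces $D\equiv0$. So $c_0\equiv0$, and $c$ is constant.

The last display now says that $a(\cdot+h(t))=a$ in case (i), and that $h(t)a'=0$ in case (ii). The range of $h$ is a nondegenerate interval, so $a$ is constant too.
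\end{proof}

\begin{proof}[Proof of Theorem \ref{alias}]
1.) Let $\sigma$ be constant and $b(x)=b_0-\beta x$. The signal then enters the $k$-th transition only through $\int_0^1e^{-\beta(1-t)}S(k+t)dt$. For $e^{i\omega t}$ with $\omega\neq0$, this integral equals $e^{i\omega k}(e^{i\omega}-e^{-\beta})/(\beta+i\omega)$. Write $S(t)=\sum_lc_le^{il\omega t}$ with $\omega=2\pi/T$, and put $\tilde\omega=\omega+2\pi j$. The signal
\[
 \tilde S(t)=c_0+\sum_{l\ne0}c_l\,\frac{\beta+il\tilde\omega}{\beta+il\omega}\,e^{il\tilde\omega t}
\]
is real and smooth, has minimal period $2\pi/\tilde\omega$, and produces the same integrals. This proves a).

2.) Assume (N), and let a signal $\tilde S$ with period $\tilde T$ give the same law as $S$. Transition densities are positive and continuous, so the kernels on $[k,k+1]$ agree for every $k\ge1$. If $b$ is bounded, Theorem \ref{one} shows that the almost periodic function $S-\tilde S$ vanishes on $[1,\infty)$, and hence everywhere.

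3.) Let $T$ be irrational, and define $\tilde G$ from $\tilde S$ in the same way as $G$ from $S$. The closure of $\{(k,k):k\ge1\}$ in $\R/T\Z\times\R/\tilde T\Z$ is a closed subgroup that projects onto the first factor. Its identity component is a subtorus of finite index, so it also projects onto the first factor. It therefore contains a line $\{(t,\lambda t):t\in\R\}$. By continuity,
\[
 G(t,\cdot,\cdot)=\tilde G(\lambda t,\cdot,\cdot)\quad\text{for all }t\in\R .
\]
By Lemma \ref{rigid} b) we have $G_t\not\equiv0$, so $\lambda\ne0$. Subtracting the equations \eqref{kolm} for $G$ and for $\tilde G$ gives
\[
 (1-\lambda^{-1})G_t+\big[S(t)-\tilde S(\lambda t)\big]G_x+\big[S(t+1)-\tilde S(\lambda t+1)\big]G_y=0 .
\]
By Lemma \ref{rigid} a), both square brackets vanish identically. As $G_t\not\equiv0$, it follows that $\lambda=1$, and hence $\tilde S=S$.
\end{proof}

For Theorem \ref{LAN} we need a discrete-time counterpart of the laws of large numbers in \cite[Section 2]{HK3}.

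\begin{lem}\label{lln}
Under (H3) and (S1), the laws of $\xi_k$, $k\in\N$, are tight. For bounded continuous $f\colon\T\times\R\to\R$ and $j\in\N_0$,
\[
 \frac1n\sum_{k=0}^{n-1}\Big(\frac kn\Big)^jf(k/T,\xi_k)\longrightarrow\frac1{j+1}\iint f(\varphi,x)\,\mu_\varphi(dx)\,m_T(d\varphi)\quad\text{in }\L^1(\P).
\]
\end{lem}

\begin{proof}
The chain in (H3) has positive transition densities and is therefore aperiodic. By \cite[Theorem 13.3.3]{MT}, the total variation norm $e_m(x)=\norm{P_{0,mT}(x,\cdot)-\mu}$ tends to $0$ for every $x$. Hence the law of $\xi_k$ approaches $\mu_{k/T}$ in total variation. As $\varphi\mapsto\mu_\varphi$ is weakly continuous on $\T$, tightness follows.

Let $\bar f(\varphi)=\int f(\varphi,x)\mu_\varphi(dx)$ and $f_k=f(k/T,\xi_k)-\bar f(k/T)$. Whenever $m=\lceil i/T\rceil\le m'=\lfloor k/T\rfloor$, the Markov property gives
\[
 |\E f_if_k|\le K\,\E e_{m'-m}(\xi_{mT})\le K\big(\mu(e_{m'-m})+e_m(\xi_0)\big).
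\]
This tends to $0$ as $i\to\infty$ and $k-i\to\infty$. So $n^{-1}\sum_{k<n}f_k\to0$ in $\L^2$. Weyl's equidistribution theorem for the continuous function $\bar f$ settles the case $j=0$. The other cases follow by summation by parts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LAN}]
1.) We begin with moment bounds. Let $\cF_k$ be generated by $\xi_0,\ldots,\xi_k$. For $\zeta=(\theta',T')$ put $\eta_k(\zeta)=(\theta',k/T',T')$, and let $\eta_k=\eta_k(\theta,T)$. Let $\eta=(\theta',\varphi,T')$ range over a compact set, and put
\[
 \ell_k(\eta)=\log\frac{p_\eta}{p_{\eta_k}}(\xi_k,\xi_{k+1}).
\]
By Girsanov's formula,
\[
 e^{\ell_k(\eta)}=\E\big[e^{L(\eta)}\,\big|\,\xi_k,\xi_{k+1}\big],\qquad L(\eta)=\int_0^1D_\eta\,dM-\frac12\int_0^1D_\eta^2\,d\langle M\rangle,
\]
where $D_\eta(t)=S_{\theta'}(\varphi+t/T')-S_\theta((k+t)/T)$ and $M_t=\int_k^{k+t}\sigma(\xi_u)^{-1}dW_u$. After integration by parts, $L$ and its $\eta$-derivatives up to order three are bounded by $K(1+\norm M_\infty)$. Jensen's inequality gives $e^{-\ell_k}\le\E[e^{-L}|\xi_k,\xi_{k+1}]$. Hence $\ell_k$ and its derivatives up to order three are bounded, uniformly in $\eta$, by
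\[
 H_k=K\,\E\big[e^{K\norm M_\infty}\,\big|\,\xi_k,\xi_{k+1}\big].
\]
Since $\langle M\rangle_1$ is bounded, $\E[H_k^m|\cF_k]\le K_m$ for all $k$ and $m$.

We may thus differentiate the identity $\E[e^{\ell_k(\eta)}|\cF_k]=1$ twice. At $\eta=\eta_k$ this gives
\[
 \E[\nabla\ell_k|\cF_k]=0,\qquad\E[\nabla^2\ell_k|\cF_k]=-\E[\nabla\ell_k\nabla\ell_k^\top|\cF_k].
\]
The moment bounds hold for every starting point and every phase. With \eqref{bridge} and Scheff\'e's lemma they show that $I(\varphi,x)$ is bounded and continuous.

2.) For $v=(v_1,v_2)\in\R^d\times\R$ in a small fixed ball, put $\Lambda_n^*(v)=\Lambda_n(\theta+v_1,T+v_2/n)$. The phase $k/(T+v_2/n)$ has derivative $-(k/n)T^{-2}$ at $v_2=0$. Its higher derivatives, and the derivative of $T+v_2/n$, are $O(1/n)$ uniformly in $k<n$. Step 1.) therefore gives
\[
 n^{-1/2}\nabla\Lambda_n^*(0)=\Delta_n+o_\P(1),\qquad n^{-1}\sup_v|\nabla^3\Lambda_n^*(v)|=O_\P(1),
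\]
\[
 -n^{-1}\nabla^2\Lambda_n^*(0)=\frac1n\sum_{k=0}^{n-1}N_{k/n}I(k/T,\xi_k)N_{k/n}+o_\P(1)=F+o_\P(1).
\]
In the last line we first replaced each summand by its conditional expectation given $\cF_k$, which causes an $\L^2$-error of order $n^{-1/2}$. We then used Lemma \ref{lln}. The sum in the middle is also the conditional covariance of the martingale array $\Delta_n$, and Lyapunov's condition holds by step 1.). The martingale central limit theorem and Taylor's formula at $v=n^{-1/2}h_n$ prove a).

3.) Assume (N) and (S2), and let $v^\top Fv=0$. Then $IN_uv=0$ for all $u\in[0,1]$, so both $(v_1,0)$ and $(0,v_2)$ lie in the kernel of $I$. Each $\mu_\varphi$ has a positive density. By continuity,
\[
 v_1^\top\nabla_\theta p_{(\theta,\varphi,T)}\equiv0\quad\text{and}\quad v_2\,\d_\varphi p_{(\theta,\varphi,T)}\equiv0\qquad\text{for all }\varphi\in\operatorname{supp}m_T .
\]
Put $D=v_1^\top\nabla_\theta S_\theta(\cdot/T)$. If $b$ is bounded, case (ii) of Theorem \ref{one} shows that $D$ and $v_2S_\theta'(\cdot/T)$ vanish on every interval $[k,k+1]$. So $v=0$ by (S2).

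If $T$ is irrational, then $\operatorname{supp}m_T=\T$. Thus $v_2G_t\equiv0$, and Lemma \ref{rigid} b) gives $v_2=0$. By step 1.), the difference quotients of $G$ with respect to $\theta$ in direction $v_1$ converge boundedly, and their limit is $0$. We may therefore differentiate \eqref{kolm} in this direction in the sense of distributions. The result is
\[
 D(t)G_x+D(t+1)G_y=0 .
\]
Lemma \ref{rigid} a) gives $D\equiv0$, so $v_1=0$. This proves b).

4.) For c) we first show that the fitted kernels are close to the true ones on average. Put
\[
 \mathsf d(\eta,\eta')=\iint|p_\eta-p_{\eta'}|(x,y)\,e^{-|x|}dy\,dx,\qquad \mathsf d_n(\zeta)=\frac1n\sum_{k=0}^{n-1}\mathsf d(\eta_k,\eta_k(\zeta)).
\]
The function $\mathsf d$ is continuous, at most $4$, and zero only if $p_\eta\equiv p_{\eta'}$.

For $k\ge1$ let $\kappa_k(\zeta)=-\E[\ell_k(\eta_k(\zeta))|\cF_{k-1}]$. Inserting the conditional expectations given $\cF_k$, we can write $\sum_{k=1}^{n-1}[\ell_k(\eta_k(\zeta))+\kappa_k(\zeta)]$ as a sum of two martingales whose increments have bounded moments of all orders. By Burkholder's inequality, its modulus exceeds $\eps n$ with probability $O(n^{-m})$ for every $m$, uniformly in $\zeta$. Its gradient in $\zeta$ is at most $Kn\sum_{k<n}(H_k+1)$ on a neighbourhood of $\Xi$. A union bound over an $n^{-2}$-net of $\Xi$ gives
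\[
 \sup_{\zeta\in\Xi}\Big|\Lambda_n(\zeta)+\sum_{k=1}^{n-1}\kappa_k(\zeta)\Big|=o_\P(n).
\]
By Pinsker's inequality,
\[
 \kappa_k(\zeta)\ge\frac12\int p_{\eta_{k-1}}(\xi_{k-1},x)\Big(\int|p_{\eta_k}-p_{\eta_k(\zeta)}|(x,y)\,dy\Big)^2dx\ge0 .
\]
The maximizer $\hat\zeta_n=(\hat\theta_n,\hat T_n)$ satisfies $\Lambda_n(\hat\zeta_n)\ge0$, and so $\sum_k\kappa_k(\hat\zeta_n)=o_\P(n)$.

The lower bound for $\kappa_k$ is a continuous function of $(\eta_{k-1},\eta_k,\eta_k(\zeta),\xi_{k-1})$, and it is positive wherever $\mathsf d(\eta_k,\eta_k(\zeta))>0$. By compactness, for all $\eps,R>0$ there is a constant $K_{\eps,R}$ with
\[
 \mathsf d(\eta_k,\eta_k(\zeta))\le\eps+K_{\eps,R}\,\kappa_k(\zeta)+4\cdot1_{\{|\xi_{k-1}|>R\}} .
\]
Together with the tightness in Lemma \ref{lln}, this shows $\mathsf d_n(\hat\zeta_n)=o_\P(1)$.

5.) Next we prove a deterministic claim. If $\zeta_n=(\theta_n,T_n)\in\Xi$ and $\mathsf d_n(\zeta_n)\to0$ along a subsequence, then $\theta_n\to\theta$ and $n(T_n-T)\to0$ along that subsequence.

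Passing to a further subsequence, we may assume that $\zeta_n\to(\theta',T')\in\Xi$, and that the empirical measures of the points $(k/T,k/T_n)$, $k<n$, converge to a probability measure $\nu$ on $\T^2$. This measure is invariant under translation by $(1/T,1/T')$. Since $\mathsf d_n(\zeta_n)\to0$, we have $p_{(\theta,\varphi,T)}\equiv p_{(\theta',\varphi',T')}$ for all $(\varphi,\varphi')\in\operatorname{supp}\nu$. The support contains the whole orbit of each of its points. So Theorem \ref{alias} b) gives
\begin{equation}\label{supp}
 S_\theta(\varphi+\cdot/T)=S_{\theta'}(\varphi'+\cdot/T')\quad\text{for all }(\varphi,\varphi')\in\operatorname{supp}\nu .
\end{equation}

Choose $j\ne0$ such that the $j$-th Fourier coefficient of $S_\theta$ is not zero. Comparing coefficients in \eqref{supp}, we see that $j'=jT'/T$ is an integer and that $e^{2\pi i(j'\varphi'-j\varphi)}$ is constant on $\operatorname{supp}\nu$. Hence
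\[
 \Big|\frac1n\sum_{k=0}^{n-1}e^{2\pi ik\omega_n}\Big|\longrightarrow1,\qquad\text{where }\ \omega_n=j'\Big(\frac1{T_n}-\frac1{T'}\Big)\longrightarrow0 .
\]
This forces $n\omega_n\to0$, that is $n(T_n-T')\to0$. So $\nu$ is also the limit of the empirical measures of $(k/T,k/T')$, $k<n$. It is thus the uniform distribution on a closed subgroup, and $(0,0)\in\operatorname{supp}\nu$. Now \eqref{supp} and (S3) give $(\theta',T')=(\theta,T)$, which proves the claim.

6.) By step 5.), for every $\eps>0$ the infimum of $\mathsf d_n$ over the set of $(\theta',T')\in\Xi$ with $|\theta'-\theta|+n|T'-T|\ge\eps$ has a positive lower limit. By step 4.),
\[
 \hat v_n=\big(\hat\theta_n-\theta,\ n(\hat T_n-T)\big)=o_\P(1).
\]
With probability tending to one, $\hat v_n$ is therefore a critical point of $\Lambda_n^*$. Step 2.) then gives
\[
 0=n^{-1/2}\nabla\Lambda_n^*(\hat v_n)=\Delta_n-\big(F+o_\P(1)\big)n^{1/2}\hat v_n+o_\P(1).
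\]
Since $F$ is invertible, c) follows.
\end{proof}

\begin{remark}
1.) Theorem \ref{LAN} a) is the discrete-time counterpart of the main theorem of \cite{Hol1}. We ask for more smoothness than is needed there. On the other hand, (S2) is weaker than the nondegeneracy condition (S7) of \cite{Hol1}: it allows $S_\theta'$ to be a linear combination of the $\d_{\theta_i}S_\theta$, as happens when the phase is unknown.

2.) For time homogeneous models, aliasing in linear systems is discussed in \cite{Phi}. Reversible diffusions are identified from equidistant data by the spectral theorem (\cite{HS}, \cite{GHR}). That argument is not available here, because a transition operator is a time-ordered product of noncommuting factors. The use of commutators in Lemma \ref{rigid} follows Lie's method for finding the symmetries of a differential equation.

3.) Theorem \ref{one} is related to the initial-to-final inverse problem of Caro and Ruiz (\cite{CR}), which is studied for the heat equation in \cite{AAC}. Those results require dimension at least two and super-exponentially decaying potentials, so they do not apply here. The exponential weights in Lemma \ref{local} go back to the logarithmic convexity method (\cite{AN}, \cite{EKPV}).

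4.) The case of rational $T$ combined with unbounded $b$ is left open. We also make no claim about the size of $F$, which may be small when $T$ is small or the diffusion is nearly linear.
\end{remark}

\begin{example}\label{ex1}
Let $\sigma\equiv1$, $b(x)=-x+\gamma\tanh x$ and
\[
 S_\theta(t)=\theta_1\cos(2\pi t)+\theta_2\sin(2\pi t),\qquad\theta\in\Theta=\R^2\setminus\{0\}.
\]
Conditions (S1) and (S2) hold, and (S3) holds for every compact neighbourhood $\Xi$. Hypothesis (H3) follows from Foster's criterion (\cite[Theorem 11.3.4]{MT}), because $\E[|\xi_T|\,|\,\xi_0=x]\le e^{-T}|x|+K$ and compact sets are small.

For $\gamma=0$ this is the periodic Ornstein--Uhlenbeck process. The frequencies $j+1/T$ are then all confounded within the model. For $T=1$ the kernel depends on a single linear functional of $\theta$, so $F$ is singular. For any $\gamma\ne0$, including the bistable case $\gamma>1$, and for every irrational $T$, Theorem \ref{LAN} shows that amplitude, phase and periodicity are estimated efficiently, however far $1/T$ lies above the Nyquist frequency.
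\end{example}

\begin{example}
Let $\sigma\equiv1$, $b(x)=-\tanh x$ and
\[
 S_\theta(t)=\sum_{l=1}^m\big(\theta_{2l-1}\cos(2\pi lt)+\theta_{2l}\sin(2\pi lt)\big),\qquad(\theta_1,\theta_2)\ne0 .
\]
Again (S1) - (S3) hold. The signal has mean zero, so $\E[|\xi_T|\,|\,\xi_0=x]-|x|\to-T$ as $|x|\to\infty$, which gives (H3). Since $b$ is bounded, Theorem \ref{LAN} applies to every $T$. Take $T=1$. The data then form a time homogeneous Markov chain, in which no oscillation is visible. Nevertheless all $2m$ Fourier coefficients are estimated efficiently at rate $n^{-1/2}$, and the periodicity at rate $n^{-3/2}$.
\end{example}

\end{document}
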